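# A SHORT PROOF OF THE OPTIMALITY OF MULTILEVEL SCHWARZ METHODS WITH PARTIAL REFINEMENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Cheng's theorem that the multilevel additive Schwarz operator with partial refinement has a condition number bounded independently of the mesh sizes and the number of levels. As in that theorem, we use linear elements with homogeneous Dirichlet data, nested shape regular and quasi-uniform triangulations with geometrically decreasing mesh sizes, and mesh-sized subdomains of bounded overlap. Both spectral bounds follow from one elementary inequality for the jumps of the element means of a vector field. The refinement subregions need only be nested and aligned with the meshes.

*Key words and phrases:* Schwarz methods, multilevel preconditioners, local refinement, Crouzeix–Raviart interpolation, finite elements.

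## 1. Introduction.

Let $\Omega\subset R^n$ be a bounded Lipschitz polyhedral region. We are concerned with finite element approximations, on locally refined meshes, of the problem of finding $u\in H_0^1(\Omega)$ such that

$$a(u,v)\equiv\int_\Omega A\nabla u\cdot\nabla v\,dx=f(v),\qquad\forall v\in H_0^1(\Omega).\tag{1}$$

The matrix $A(x)$ is symmetric and measurable, with eigenvalues in a fixed interval $[\alpha,\beta]$, $\alpha>0$.

The multilevel additive Schwarz methods of Dryja and Widlund [10] and Zhang [18], which are closely related to the BPX method [3], precondition the discrete problem by a coarse problem and many small problems on the finer levels. Cheng [7, Theorem 3] proved that the condition number stays bounded when each level refines only a subregion, under a uniform Lipschitz condition on these subregions. Our purpose is to prove this theorem in a simpler way.

The optimality proofs known to us have three parts.

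The first and deepest part is a multilevel estimate of the type

$$\sum_{l\ge2} h_l^{-2}\|(Q_l-Q_{l-1})u\|_{L^2(\Omega)}^2\le C|u|^2_{H^1(\Omega)}$$

for $L^2$ projections or quasi-interpolants $Q_l$. Oswald [13] and Dahmen and Kunoth [9] obtain it from Besov spaces, and Bornemann and Yserentant [1] from K-functionals. Xu [16] and Zhang [18] rely on elliptic regularity, and Cheng combines fractional regularity with interpolation of Hilbert scales.

The second part adapts the decomposition to the local refinement. Cheng does this with finite element extension theorems and results on iterative refinement methods. Later work, such as Chen, Nochetto and Xu [6] and Hiptmair and Zheng [11], uses local quasi-interpolants to reduce the question to the estimate for uniform refinement.

The third part is a separate argument for the largest eigenvalue, usually a strengthened Cauchy–Schwarz inequality.

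Our proof has only one estimate that involves a sum over all levels. For any vector field $g\in L^2(\Omega)^n$, the suitably scaled jumps of its element means are square summable over all faces of all levels (Lemma 1). This follows from the theorem of Pythagoras and the triangle inequality. The choice $g=A\nabla u$ gives the upper bound, and the choice $g=\nabla u$ gives the lower bound. The rest is a local calculation with affine functions. We need no regularity theory, fractional order spaces, K-functionals, Fourier transform, extension theorems or Bramble–Hilbert lemma, and we assume no result for uniform refinement.

The individual devices have known sources. Lemma 1 is a form of the inverse estimate for Haar expansions; cf. Oswald [14]. Its decay factor, and the elementwise integration by parts in our upper bound, are familiar from proofs of the strengthened Cauchy–Schwarz inequality [16], [17]. Our local affine functions are the interpolants of Crouzeix and Raviart [8]. Making them conforming through nodal values, with an error controlled by jumps, is standard for nonconforming elements; cf. [4], [5]. Selecting one simplex for each node follows Scott and Zhang [15]. Operators that leave a function unchanged outside the next refinement subregion appear in [2] and [7]. What we have not seen elsewhere is the combination, in which the orthogonality of Haar expansions takes the place of the function space theory and yields both bounds.

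In Section 2, we define the method and state the assumptions. In Section 3, we prove two lemmas about element means and face means. In Section 4, we state and prove the optimality theorem.

## 2. Multilevel additive Schwarz methods with partial refinement.

Let $\mathcal T_1,\dots,\mathcal T_k$ be conforming triangulations of $\overline\Omega$ by closed simplices, each obtained by subdividing the elements of the previous one. Denote by $\mathcal F_l$ the set of $(n-1)$-dimensional faces of $\mathcal T_l$ and by $\mathcal N_l$ the set of its vertices, including those on $\partial\Omega$. For $z\in\mathcal N_l\cap\Omega$, let $\phi_z^l$ be the continuous, piecewise linear nodal basis function, extended by zero outside $\Omega$.

By a *level $l$ region* we mean the interior $G$ of a union of elements of $\mathcal T_l$. An element of $\mathcal T_l$ either belongs to this union or is disjoint from $G$, and every point of $\Omega\setminus G$ lies in an element of the second kind. The continuous, piecewise linear functions on $\mathcal T_l$ that vanish outside $G$ are spanned by the $\phi_z^l$ with $z\in G$.

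We are given refinement subregions

$$\Omega=\Omega_1\supset\Omega_2\supset\dots\supset\Omega_k\supset\Omega_{k+1}=\emptyset,$$

where $\Omega_{l+1}$ is a level $l$ region. Consecutive subregions may coincide. The level spaces and the composite space are

$$V^l=\operatorname{span}\{\phi_z^l:z\in\mathcal N_l\cap\Omega_l\},\qquad V^h=V^1+\dots+V^k.$$

For $l\ge2$, we are also given subdomains $\Omega_i^l\subset\Omega_l$, $1\le i\le N_l$.

**Assumption 1.** *There are positive constants $h_0,\sigma,D,N_c$ and $q<1$ such that, with $h_l=h_0q^l$, the following hold.*

(1) *Every element of $\mathcal T_l$ has diameter at most $h_l$ and contains a ball of radius $\sigma h_l$.*

(2) *Every $\Omega_i^l$ is a level $l$ region of diameter at most $Dh_l$.*

(3) *No point lies in more than $N_c$ subdomains of the same level.*

(4) *For $l\ge2$, every vertex in $\mathcal N_l\cap\Omega_l$ lies in some $\Omega_i^l$.*

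Put $N_1=1$, $V_1^1=V^1$, and $V_i^l=\operatorname{span}\{\phi_z^l:z\in\mathcal N_l\cap\Omega_i^l\}$ for $l\ge2$. Let $P_i^l:V^h\to V_i^l$ be the $a(\cdot,\cdot)$-orthogonal projection. The method consists of conjugate gradient iterations with the operator

$$P=\sum_{l=1}^k\sum_{i=1}^{N_l}P_i^l.\tag{2}$$

From now on, $\|\cdot\|$ is the norm of $L^2(\Omega)$ or $L^2(\Omega)^n$, and $C$ denotes constants that depend only on $n,q,\sigma,D$ and $N_c$. We use the usual consequences of Assumption 1(1) without comment. On level $l$, elements and faces have measures comparable to $h_l^n$ and $h_l^{n-1}$, barycentric coordinates have gradients bounded by $C/h_l$, and a set of diameter $O(h_l)$ meets a bounded number of elements.

## 3. Some properties of element means and face means.

The *cells* of level $l$ are the elements of $\mathcal T_l$ together with the exterior $R^n\setminus\Omega$. Every face $F\in\mathcal F_l$ then separates exactly two cells $K$ and $K'$. We fix their order and let $\nu_F$ be the unit normal pointing out of $K$. If $w$ takes a constant value $w_K$ inside each cell $K$, we put $[w]_F=w_K-w_{K'}$.

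For $g\in L^2(\Omega)^n$, let $g_l$ be equal to the mean of $g$ on each element of $\mathcal T_l$, and to zero on the exterior.

**Lemma 1.** *For every $g\in L^2(\Omega)^n$,*

$$\sum_{l=1}^k h_l^n\sum_{F\in\mathcal F_l}|[g_l]_F|^2\le C\|g\|^2.$$

*Proof.* For fields $w$ that are constant on each element of $\mathcal T_l$ and zero on the exterior, consider the seminorm

$$J_l(w)=\Big(\sum_{F\in\mathcal F_l}|F|\,|[w]_F|^2\Big)^{1/2}.$$

We have

$$J_l(w)^2\le2\sum_{K\in\mathcal T_l}|\partial K|\,|w_K|^2\le Ch_l^{-1}\|w\|^2.$$

Moreover $J_l(g_{l-1})=J_{l-1}(g_{l-1})$, because refinement only subdivides the old faces and adds faces across which $g_{l-1}$ does not jump.

Put $t_l=h_l^{1/2}J_l(g_l)$, $t_0=0$ and $g_0=0$. Writing $g_l=g_{l-1}+(g_l-g_{l-1})$, we obtain

$$t_l\le\sqrt q\;t_{l-1}+C\|g_l-g_{l-1}\|,\qquad1\le l\le k.$$

The $g_l$ are the $L^2$ projections of $g$ onto nested spaces, so the differences $g_l-g_{l-1}$ are mutually orthogonal. The triangle inequality in $R^k$ therefore gives

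$$(1-\sqrt q)\Big(\sum_{l=1}^kt_l^2\Big)^{1/2}\le C\Big(\sum_{l=1}^k\|g_l-g_{l-1}\|^2\Big)^{1/2}=C\|g_k\|\le C\|g\|.$$

Since $h_l^n\le Ch_l|F|$ for $F\in\mathcal F_l$, the lemma follows. ∎

We shall use Lemma 1 with the faces collected into small groups. For a set $G\subset R^n$, put

$$\eta_l(g,G)=\sum_{F\in\mathcal F_l,\ F\cap G\ne\emptyset}|[g_l]_F|.$$

For $z\in\mathcal N_l$, let $B_z^l$ be the open ball with center $z$ and radius $3h_{l-1}$. Each of the sets $\Omega_i^l$ and $B_z^l$ meets at most $C$ faces of level $l$. Conversely, each element of level $l$, and hence each face, meets at most $N_c$ of the $\Omega_i^l$ and at most $C$ of the $B_z^l$. By the Cauchy–Schwarz inequality and Lemma 1,

$$\sum_{l=2}^k\sum_{i=1}^{N_l}h_l^n\,\eta_l(g,\Omega_i^l)^2+\sum_{l=1}^k\sum_{z\in\mathcal N_l}h_l^n\,\eta_l(g,B_z^l)^2\le C\|g\|^2.\tag{3}$$

We turn to face means. Let $m_F(v)$ be the mean of $v$ over a face $F$. On an element $K$, let $\lambda_F$ be the barycentric coordinate that vanishes on the face $F$. The function $1-n\lambda_F$ has mean one on $F$ and mean zero on the other faces of $K$. Hence the $n+1$ face means of an affine function $p$ can be prescribed freely, $p=\sum_Fm_F(p)(1-n\lambda_F)$, and

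$$\max_K|p|\le C\max_{F\text{ face of }K}|m_F(p)|.\tag{4}$$

**Definition 1.** *Let $u\in V^h$. For an element $K$ of any level, $p_K$ is the affine function on $R^n$ that has the same mean as $u$ on every face of $K$. For the exterior cell, $p_K=0$.*

By the divergence theorem, $\int_K\nabla(u-p_K)\,dx=0$ for every element $K$. Thus $\nabla p_K$ is the mean of $\nabla u$ over $K$. This identity connects the functions $p_K$ with Lemma 1.

**Lemma 2.** *Let $u\in V^h$ and $z\in\mathcal N_l$. If two cells $K,K'$ of level $l$ meet $B_z^l$, then*

$$|p_K-p_{K'}|\le Ch_l\,\eta_l(\nabla u,B_z^l)\quad\text{on }B_z^l.$$

*Proof.* Let $g=\nabla u$. Suppose first that $K$ and $K'$ are separated by a face $F$ that meets $B_z^l$. Both $p_K$ and $p_{K'}$ take the value $m_F(u)$ at the barycenter $x_F$ of $F$. This includes the case of the exterior cell, because $u=0$ on $\partial\Omega$. Therefore

$$|p_K(x)-p_{K'}(x)|=|[g_l]_F\cdot(x-x_F)|\le Ch_l\,|[g_l]_F|,\qquad x\in B_z^l.$$

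In the general case, join an interior point of $K$ to an interior point of $K'$ by a segment in $B_z^l$. Choose the end points in general position, so that the segment lies in no hyperplane of a face and misses the relative boundaries of all faces. It then passes from cell to cell through faces that meet $B_z^l$, and it crosses each face at most once. Adding the above estimates along the segment proves the lemma. ∎

## 4. The main optimality result.

**Theorem 1.** *In the setting of Section 2 and under Assumption 1, the operator* (2) *satisfies*

$$C^{-1}\frac\alpha\beta\,a(u,u)\le a(Pu,u)\le C\,\frac\beta\alpha\,a(u,u),\qquad\forall u\in V^h,$$

*where $C$ depends only on $n,q,\sigma,D$ and $N_c$. In particular, the condition number of $P$ is bounded independently of the mesh sizes, the number of levels and the refinement subregions.*

Let us first check that this contains Theorem 3 of [7], which concerns the same spaces and the same operator. Part (1) of our Assumption 1 is Assumption 5(1) of [7], together with the shape regularity and quasi-uniformity required throughout that paper. Part (2) is its Assumption 5(2), since $h_{l-1}=h_l/q$. Part (3) follows from the coloring in its Assumption 5(3). Part (4) follows from its Assumption 5(4), because at each vertex in $\Omega_l$ some member of the partition of unity is positive. Assumption 4 of [7], the uniform Lipschitz condition on the subregions, is not needed.

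For the lower bound we shall decompose $u\in V^h$ by reading nodal values from the functions $p_K$. For each $z\in\mathcal N_l$, select a level $l$ cell $K_l(z)$ that contains $z$, as follows:

- the exterior, if $z\in\partial\Omega$;
- an element disjoint from $\Omega_{l+1}$, if $z\in\Omega\setminus\Omega_{l+1}$;
- any element, if $z\in\Omega_{l+1}$.

Let $u_l$ be the continuous, piecewise linear function on $\mathcal T_l$ with

$$u_l(z)=p_{K_l(z)}(z),\qquad z\in\mathcal N_l.$$

If $K\in\mathcal T_l$ is disjoint from $\Omega_{l+1}$, then all functions of $V^{l+1},\dots,V^k$ vanish on $K$. So $u$ is affine on $K$ and equals $p_K$ there. It follows that $u_l(z)=u(z)$ at every vertex $z\notin\Omega_{l+1}$, and hence that $u_l=u$ on every such element $K$. Thus $u_l=u$ outside $\Omega_{l+1}$. In particular, $u_k=u$ and $u_l-u_{l-1}$ vanishes outside $\Omega_l$, so that

$$u=u_1+\sum_{l=2}^k(u_l-u_{l-1}),\qquad u_1\in V^1,\quad u_l-u_{l-1}\in V^l.\tag{5}$$

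**Lemma 3.** *For every $u\in V^h$,*

$$\|\nabla u_1\|^2+\sum_{l=2}^k\sum_{z\in\mathcal N_l}h_l^{n-2}\,|u_l(z)-u_{l-1}(z)|^2\le C\|\nabla u\|^2.$$

*Proof.* Let $g=\nabla u$. Fix $l\ge2$ and $z\in\mathcal N_l$, and write

$$B=B_z^l,\qquad p=p_{K_l(z)},\qquad\varepsilon=h_l\,\eta_l(g,B).$$

By Lemma 2,

$$|p_K-p|\le C\varepsilon\ \text{ on }B,\quad\text{for every level $l$ cell $K$ that meets }B.\tag{6}$$

If $F\subset B$ is a face of an element $K\in\mathcal T_l$, then (6) gives $|m_F(u-p)|=|m_F(p_K-p)|\le C\varepsilon$. A face of level $l-1$ is a nonoverlapping union of faces of level $l$. Hence $|m_F(u-p)|\le C\varepsilon$ holds also for the faces $F\subset B$ of level $l-1$. By (4),

$$|p_T-p|\le C\varepsilon\ \text{ on }T,\quad\text{for every }T\in\mathcal T_{l-1}\text{ with }T\subset B.\tag{7}$$

Now let $T_0\in\mathcal T_{l-1}$ contain $z$. At each vertex $y$ of $T_0$ we have $|u_{l-1}(y)-p(y)|\le C\varepsilon$. If $y\in\Omega$, this is (7) for $T=K_{l-1}(y)$, which lies within distance $2h_{l-1}$ of $z$. If $y\in\partial\Omega$, it is (6) for the exterior cell. Since $u_{l-1}-p$ is affine on $T_0$ and $p(z)=u_l(z)$, we conclude that

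$$|u_l(z)-u_{l-1}(z)|\le Ch_l\,\eta_l(g,B_z^l).$$

By (3), the double sum in the lemma is at most $C\|g\|^2$.

It remains to treat $u_1$. At each vertex $z$ of an element $K\in\mathcal T_1$, Lemma 2 gives $|u_1(z)-p_K(z)|\le Ch_1\eta_1(g,B_z^1)$. Since $\nabla p_K=g_1$ on $K$, we have $|\nabla u_1-g_1|\le C\max_{z\in\mathcal N_1\cap K}\eta_1(g,B_z^1)$ there. Summing the squares over the elements and using (3), we get $\|\nabla u_1-g_1\|\le C\|g\|$. Finally, $\|g_1\|\le\|g\|$. ∎

*Proof of Theorem 1.* Let $u\in V^h$, and note that $a(Pu,u)=\sum_{l,i}a(P_i^lu,P_i^lu)$.

We begin with the upper bound. Take $g=A\nabla u$, so that $\|g\|^2\le\beta\,a(u,u)$. Let $l\ge2$ and $v=P_i^lu$. Since $\nabla v$ is constant on each element of $\mathcal T_l$, we may replace $g$ by $g_l$ and then integrate by parts on each element:

$$a(v,v)=a(u,v)=\int_\Omega g_l\cdot\nabla v\,dx=\sum_{F\in\mathcal F_l}[g_l]_F\cdot\nu_F\int_Fv\,ds.$$

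The function $v$ vanishes outside $\Omega_i^l$. Hence only the faces that meet $\Omega_i^l$ contribute, and

$$\max|v|\le Dh_l\max|\nabla v|\le Ch_l^{1-n/2}\|\nabla v\|.$$

It follows that $a(v,v)\le Ch_l^{n/2}\eta_l(g,\Omega_i^l)\|\nabla v\|$. Since $\alpha\|\nabla v\|^2\le a(v,v)$, this gives

$$a(P_i^lu,P_i^lu)\le C\alpha^{-1}h_l^n\,\eta_l(g,\Omega_i^l)^2.$$

The coarse term is at most $a(u,u)$. Summing by means of (3), we obtain

$$a(Pu,u)\le a(u,u)+C\alpha^{-1}\|g\|^2\le C\frac\beta\alpha\,a(u,u).$$

For the lower bound, put $v_1^1=u_1$. For $l\ge2$, assign each vertex in $\mathcal N_l\cap\Omega_l$ to one subdomain $\Omega_i^l$ that contains it, and put

$$v_i^l=\sum_{z\text{ assigned to }\Omega_i^l}\big(u_l(z)-u_{l-1}(z)\big)\phi_z^l\ \in V_i^l.$$

By (5), $u=\sum_{l,i}v_i^l$. At most $n+1$ of the $\phi_z^l$ are nonzero on any element of $\mathcal T_l$, and $\|\nabla\phi_z^l\|^2\le Ch_l^{n-2}$. Lemma 3 therefore yields

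$$\sum_{l,i}a(v_i^l,v_i^l)\le C\beta\|\nabla u\|^2\le C\frac\beta\alpha\,a(u,u).$$

We finish with the argument of P. L. Lions [12]:

$$a(u,u)=\sum_{l,i}a(P_i^lu,v_i^l)\le a(Pu,u)^{1/2}\Big(\sum_{l,i}a(v_i^l,v_i^l)\Big)^{1/2}\le a(Pu,u)^{1/2}\Big(C\frac\beta\alpha\,a(u,u)\Big)^{1/2}.$$

This is the lower bound. ∎

We close with two special cases. Taking $\Omega_l=\Omega$ for all $l\le k$ gives the method with refinement everywhere. Taking the sets $\{\phi_z^l>0\}$, $z\in\mathcal N_l\cap\Omega_l$, as subdomains gives multilevel diagonal scaling with partial refinement, for which $D=2$ and $N_c=n+1$.

Cheng goes on to combine the lower bound with estimates from [18] to treat multiplicative variants, and sketches extensions to mixed boundary conditions and higher order elements. These are not part of Theorem 3 of [7], and we have not treated them here.
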